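# A Short Proof that the Cyclic Adjacency Transform Is Maximally Expressive on Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bause et al. (2025) that the Weisfeiler-Leman (WL) algorithm, run after their *cyclic adjacency transform* (CAT), distinguishes all non-isomorphic outerplanar graphs. The original argument passes through Hamiltonian adjacency lists, unfolding trees, and the completeness of WL on trees. We instead build the isomorphism greedily, one block or bridge at a time, and use only the stability of the final coloring. The proof covers node labels, edge labels, and disconnected graphs. Since it can start from any two nodes of equal color, it also shows that the colors determine the automorphism orbits.

## 1 Introduction

We revisit the expressivity of the Weisfeiler-Leman algorithm on transformed outerplanar graphs. WL bounds what message passing graph neural networks can distinguish, and suitable networks attain this bound (Morris et al., 2019; Xu et al., 2019). It already fails on small outerplanar graphs, a class that contains most pharmaceutical molecules. Bause et al. (2025) removed this obstacle with a linear time transformation, CAT. Their main result (Theorem 2 there) says that outerplanar graphs $G$ and $H$ are isomorphic exactly when WL does not distinguish $\mathrm{CAT}(G)$ from $\mathrm{CAT}(H)$.

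Our proof has two steps. First, one walk around a Hamiltonian cycle shows that the color of a node determines the blocks and bridges containing it, *together with the colors of all their nodes*. Second, we match two nodes of equal color and keep matching the blocks and bridges at nodes that are already matched. Newly matched nodes again have equal colors, so the process can continue. A new block or bridge meets the matched part in a single node, so no conflict arises.

**Main contributions.** We prove the theorem of Bause et al., for the same transformation and in full generality, in about a page. Apart from the facts about blocks that are needed to define CAT, the proof uses no external result. A node-level version of the theorem follows at no extra cost.

## 2 Discussion and Related Work

The only earlier proof that we know is that of Bause et al. (2025). It has five ingredients:

1. The characterization of biconnected outerplanar graphs by sequences of Hamiltonian adjacency lists (Colbourn & Booth, 1981).
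2. The correspondence between colors and unfolding trees. The sequences are read from these trees, which gives a separate theorem for biconnected graphs.
3. The observation that the remaining nodes of CAT do not destroy this information.
4. The theorem that WL distinguishes labeled trees, applied to an auxiliary tree.
5. A reconstruction of the input graph from that tree.

The last step is only sketched there. It needs care because the edges of the tree do not record the cyclic order in which branches are attached to a block.

We keep one idea from their proof, which in turn builds on Colbourn and Booth: follow the directed Hamiltonian cycle and read the chords from their distance labels. We apply it to the *stable coloring of the whole transformed graph*, so that it directly yields a color-preserving map between two blocks. Such maps can be glued together as they are. There is then no need to encode blocks as sequences, to unfold the graph, to transfer a result from isolated blocks, or to pass to a tree and back.

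Growing an isomorphism along equal colors is the classical way to treat trees; see Immerman & Lander (1990) and Arvind et al. (2015) for the result on trees and its history. Our second step carries out this argument with blocks in place of edges. For WL of dimension at least two, Kiefer et al. (2019) give a general reduction to biconnected graphs. It does not cover the one-dimensional algorithm studied here.

Recently, Coste et al. (2026) proved that WL distinguishes connected outerplanar graphs once a root is marked. Their setting is different, since $\mathrm{CAT}(G)$ marks no node of $G$ and is in general not outerplanar. Their key lemma takes more than thirteen pages, and they point out that a greedy construction can fail in their setting because colors need not determine orbits. After CAT this obstruction disappears (Corollary 1).

## 3 Preliminaries

Input graphs are finite, simple, and undirected, with node labels $\mu$ and edge labels $\nu$. They need not be connected. Transformed graphs are directed, and we call their edges *arcs*. Isomorphisms preserve all labels. A graph is *outerplanar* if it has a crossing-free drawing in the plane with every node on the outer face.

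**Blocks and pieces.** A *block* is a maximal biconnected subgraph with at least three nodes. A *bridge* is an edge in no block, viewed as a subgraph on two nodes. A *piece* is a block or a bridge. We use a basic property of this decomposition (see Diestel, 2017, Section 3.1):

> **(P)** Every edge lies in exactly one piece. No two distinct nodes of a piece are joined by a path that avoids the edges of that piece.

Indeed, a shortest such path would enlarge the block or put the bridge on a cycle. The definition of CAT also presupposes that every block of an outerplanar graph has exactly one Hamiltonian cycle (Sysło, 1979). The other edges of the block are its *chords*.

**Weisfeiler-Leman.** WL initially colors each node by its label. In each round, the new color of $x$ encodes its old color and the multiset of pairs (label of the arc, color of $y$) over all arcs $y\to x$. To compare two graphs, we run WL on their disjoint union until the partition into colors stops changing. We write $c$ for the resulting coloring and $\mathrm{WL}(\cdot)$ for the multiset of colors in either graph. The stopping condition says that $c$ is *stable*:

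> **(S)** If $c(x)=c(y)$, then $x$ and $y$ have the same label, and their incoming arcs can be matched one-to-one so that matched arcs have equal labels and come from nodes of equal color.

## 4 Identifying Outerplanar Graphs by Greedy Extension

We first recall the transformation. We then match single blocks (Section 4.1) and glue these matches together (Section 4.2).

Informally, CAT replaces each block by two directed copies, one for each direction of its Hamiltonian cycle, and labels every chord with the distance it spans. Pooling nodes tie the copies to each other, to a node that represents the block, and to the rest of the graph. Call a node of $G$ *plain* if it lies in exactly one piece and that piece is a block.

**Definition 1** (Bause et al., 2025, Definitions 1 and 2). *For an outerplanar graph $G$, the graph $\mathrm{CAT}(G)$ is built as follows. To join two nodes means to add arcs in both directions.*

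1. *Keep every node of $G$ that is not plain. Join the ends of every bridge $uv$ by arcs labeled $\nu(uv)$.*
2. *For each block $B$ and each of the two directions of its Hamiltonian cycle, list the nodes of $B$ in that direction as $v_0,\dots,v_{n-1}$, with indices modulo $n$. Add cycle nodes $x_0,\dots,x_{n-1}$, where $x_i$ is called a copy of $v_i$. For every $i$, add*
   - *the arc $x_{i-1}\to x_i$ with label $(1,\nu(v_{i-1}v_i))$, and*
   - *for each chord $v_iv_{i+k}$, where $2\le k\le n-2$, the arc $x_{i+k}\to x_i$ with label $(k,\nu(v_iv_{i+k}))$.*
3. *For each block $B$, add a block node $b_B$. For each $v\in V(B)$, add a pooling node $p_{B,v}$. Join it to $b_B$, to the two copies of $v$ made for $B$, and to $v$ if $v$ was kept.*
4. *Add a global node and join it to all block nodes.*

*The label of a node records its kind: kept, cycle, pooling, block, or global. A kept, cycle, or pooling node for $v$ also records $\mu(v)$, and a kept node records whether it lies in a block. The arcs of steps 3 and 4 carry a default label.*

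Isolated nodes are kept, as specified in the text that follows Definition 2 of Bause et al.

From now on, $G$ and $H$ are outerplanar and $c$ is the stable coloring of the disjoint union of $\mathrm{CAT}(G)$ and $\mathrm{CAT}(H)$. **We identify each plain node with its only pooling node.** Thus every node of $G$ or $H$ has a color, and this color determines its label $\mu$.

**Observation 1.** *The set $V(G)\cup V(H)$ is a union of color classes. If a copy of $v$ and a copy of $w$ have the same color, then $c(v)=c(w)$.*

*Proof.* The set consists of the kept nodes and the pooling nodes without a kept in-neighbor, so the first claim follows from (S). A copy of $v$ has exactly one pooling in-neighbor. That node either has no kept in-neighbor and is $v$, or has $v$ as its only kept in-neighbor. Applying (S) twice gives the second claim. □

### 4.1 Matching Blocks

Let $P$ and $Q$ be pieces containing nodes $v$ and $w$, respectively. We say that $(P,v)$ and $(Q,w)$ have the same *type* if some color-preserving isomorphism $P\to Q$ maps $v$ to $w$. This is an equivalence relation.

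**Lemma 1.** *If $c(p_{B,v})=c(p_{B',w})$, then $(B,v)$ and $(B',w)$ have the same type.*

*Proof.* By (S), the block nodes $b_B$ and $b_{B'}$ have the same color and hence the same in-degree. So $B$ and $B'$ have the same number $n$ of nodes.

Also by (S), some copy $x_0$ of $v$ made for $B$ has the same color as some copy $y_0$ of $w$ made for $B'$. Number their directed cycles $x_0,\dots,x_{n-1}$ and $y_0,\dots,y_{n-1}$, and let $v_i$ and $w_i$ be the originals of $x_i$ and $y_i$. The only cycle node that sends an arc labeled $(1,\cdot)$ to $x_i$ is $x_{i-1}$, and likewise for $y_i$. Hence $c(x_i)=c(y_i)$ implies $c(x_{i-1})=c(y_{i-1})$, and so $c(x_i)=c(y_i)$ for all $i$.

By Observation 1, the bijection $v_i\mapsto w_i$ preserves colors. By (S), the arcs that enter $x_i$ and $y_i$ from cycle nodes carry the same labels. These labels specify $\nu(v_{i-1}v_i)$, the values of $k$ for which $v_iv_{i+k}$ is a chord, and the labels of those chords. Thus the bijection is an isomorphism. □

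### 4.2 Extending the Match to All Outerplanar Graphs

For a node $v$ of $G$ or $H$, let $\tau(v)$ be the multiset of the types of $(P,v)$ over all pieces $P$ containing $v$.

**Lemma 2.** *If $c(v)=c(w)$, then $\tau(v)=\tau(w)$.*

*Proof.* The two nodes are both plain or both kept. If they are plain, the claim is Lemma 1. A kept node $v$ has exactly one incoming arc for each piece containing it: from $p_{B,v}$ for a block $B$, and from $u$ for a bridge $uv$. So (S) matches the blocks at $v$ with those at $w$, and the bridges at $v$ with those at $w$. Matched blocks have the same type by Lemma 1. Matched bridges have the same type because their labels and the colors of their ends agree. □

We are ready to build the isomorphism.

**Theorem 1** (Bause et al., 2025). *For outerplanar graphs $G$ and $H$, we have $G\cong H$ if and only if $\mathrm{WL}(\mathrm{CAT}(G))=\mathrm{WL}(\mathrm{CAT}(H))$.*

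*Proof.* An isomorphism $G\to H$ preserves bridges, blocks, and their unique Hamiltonian cycles. As CAT treats both directions of a cycle alike, the transformed graphs are isomorphic and receive the same colors.

For the converse, we show the following.

> If $v\in V(G)$ and $w\in V(H)$ have the same color, then a color-preserving isomorphism between their connected components maps $v$ to $w$.

We grow a color-preserving isomorphism $\varphi\colon K\to L$ between connected subgraphs of $G$ and $H$, starting from the single pair $v\mapsto w$. Each step adds one whole piece to $K$ and maps it onto one whole piece added to $L$.

Suppose that $K$ is not yet a component. Then some node $u$ of $K$ lies in a piece $P$ that has not been added. The map $\varphi$ pairs the added pieces at $u$ with the added pieces at $\varphi(u)$ and preserves their types at these nodes. By Lemma 2, $\tau(u)=\tau(\varphi(u))$, so the remaining pieces at the two nodes also have the same multiset of types. Hence there are a piece $Q$ not yet added to $L$ and a color-preserving isomorphism $\psi\colon P\to Q$ with $\psi(u)=\varphi(u)$.

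Since $K$ is connected and contains no edge of $P$, property (P) shows that $P$ meets $K$ only in $u$. Likewise, $Q$ meets $L$ only in $\varphi(u)$. Therefore $\varphi\cup\psi$ is a color-preserving isomorphism $K\cup P\to L\cup Q$. The symmetric step applies if $L$ is not yet a component. The process thus ends with two components, as claimed.

Now assume $\mathrm{WL}(\mathrm{CAT}(G))=\mathrm{WL}(\mathrm{CAT}(H))$. By Observation 1, $V(G)$ and $V(H)$ carry the same multiset of colors. Choose nodes of equal color in $G$ and $H$ and match their components as above. The unmatched nodes again carry equal multisets of colors, so we can repeat this, with the same coloring $c$, until all components are matched. The union of the maps is an isomorphism $G\to H$. □

### 4.3 Expressivity on Nodes

The first pair of nodes in the proof was arbitrary among pairs of equal color. This gives a node-level form of the theorem.

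**Corollary 1.** *Two nodes $v,w$ of an outerplanar graph $G$ have the same stable color in $\mathrm{CAT}(G)$ if and only if an automorphism of $G$ maps $v$ to $w$.*

*Proof.* An automorphism of $G$ induces one of $\mathrm{CAT}(G)$ and so preserves colors. Conversely, let $H$ be a duplicate of $G$, and start the construction in Theorem 1 with $v$ and the duplicate of $w$. □

## 5 Conclusion

We derived the maximal expressivity of CAT on outerplanar graphs directly from the stability of the WL coloring. The proof also shows what each part of the transformation contributes. Block nodes supply the length of a Hamiltonian cycle, the directed copies supply the order of its colors and its chords, and pooling nodes pass this information to the nodes where pieces meet. The global node is not needed. The block nodes are needed, since without them an unlabeled 6-cycle and two disjoint triangles would receive the same colors.
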